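\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumerate}

\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Minimal non-central sections]{Minimal non-central sections of symmetric isotropic convex bodies in every dimension and codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $1\le k<d$ and $t\in[0,\sqrt3]$ we minimize $L_K^k\vol_{d-k}(K\cap E)$ over all symmetric isotropic convex bodies $K$ in $\R^d$ and all affine subspaces $E$ of codimension $k$ at distance $tL_K$ from the origin, where $L_K$ is the isotropic constant. The minimum is attained in an explicit one-parameter family of bodies. For hyperplanes we find, in each dimension, the exact range of $t$ in which the double cone is a minimizer. We also compute the limit of the normalized minimum as $k,d-k\to\infty$. It is positive exactly when $t<\sqrt2$.
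\end{abstract}

\maketitle

\section{Introduction}

The covariance matrix of a convex body controls the volumes of its central sections. This goes back to Hensley \cite{H80} and Ball \cite{B88}, and Fradelizi \cite{F99} obtained the sharp hyperplane inequalities without symmetry. Background can be found in \cite{BGVV14} and \cite{NT23}. This article concerns sections that miss the origin.

A convex body $K\subseteq\R^d$ is symmetric if $K=-K$. Such a body is isotropic, with isotropic constant $L_K$, if
\[
\vol_d(K)=1\qquad\text{and}\qquad\int_K x\otimes x\dd x=L_K^2I_{d\times d}.
\]
Let $K$ be symmetric and isotropic, and let $H$ be a hyperplane at distance $tL_K$ from the origin, where $t\le\sqrt3$. Melbourne, Tkocz and Wyczesany \cite{MTW26} showed that $L_K\vol_{d-1}(K\cap H)\ge e^{-\sqrt6}/\sqrt2$. Jakimiuk, Murawski and Nayar \cite{JMN26} then found the best dimension-free bound for each $t$, as an infimum over truncated Laplace distributions. It equals $1/(2\sqrt3)$ for $t\le c_0\approx0.632$ and $e^{-t\sqrt2}/\sqrt2$ for $t\ge1/\sqrt2$, and it is asymptotically sharp as $d\to\infty$. In higher codimension, K\"onig and Rudelson \cite{KR20} proved lower bounds for the cube which depend only on the codimension.

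We determine the best constant in every fixed dimension and every codimension. To describe the extremal bodies, fix $1\le k<d$, put
\[
m=k-1,\qquad n=d-k,
\]
and write points of $\R^d$ as $(x,y,z)\in\R\times\R^m\times\R^n$. If $m=0$, then $|y|=0$. Let $W=\{|x|+|z|\le1\}$, and for $b\in(0,\infty]$ and $\lambda\in[0,1]$ let
\[
A_b=W\cap\left\{\frac{x^2}{b^2}+|y|^2\le1\right\},\qquad C_\lambda=W\cap\{|y|+\lambda|z|\le1\}.
\]
Since $A_\infty=C_0$, these convex bodies form a single one-parameter family, which we call $\mathcal F$. Let $\omega_j$ be the volume of the Euclidean unit ball $B_2^j$, with $\omega_0=1$, and let $\kappa_j=\omega_j^{-1}(j+2)^{-j/2}$. For a bounded measurable $Q\subseteq W$ of positive volume we write $\E_Q$ for the average over $Q$ and set
\[
\sigma_Q^2=\E_Qx^2,\qquad\varrho_Q^2=\frac1m\E_Q|y|^2,\qquad
\Phi_t(Q)=\frac{\omega_n\,\sigma_Q\,\varrho_Q^m\,(1-t\sigma_Q)^n}{\vol_d(Q)},
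\]
with $\varrho_Q=1$ if $m=0$. On $\mathcal F$ these quantities are given by the one-dimensional integrals listed in Section \ref{sec:sharp}.

\begin{theorem}\label{thm:main}
Let $1\le k<d$ and $t\in[0,\sqrt3]$, and put $M_{d,k}(t)=\inf_{Q\in\mathcal F}\Phi_t(Q)$.
\begin{enumerate}[(a)]
\item If $K\subseteq\R^d$ is a symmetric isotropic convex body and $E$ is an affine subspace of codimension $k$ at distance $tL_K$ from the origin, then
\[
\vol_{d-k}(K\cap E)\ge L_K^{-k}M_{d,k}(t).
\]
For all $d,k,t$, equality is attained by a linear image of a member of $\mathcal F$ or of $B_2^k\times B_2^{d-k}$, which is the rescaled limit of $A_b$ as $b\to0$.
\item Let $k=1$ and $s_d=\sqrt{2/((d+1)(d+2))}$. The double cone $W$ is a minimizer, that is,
\[
M_{d,1}(t)=\frac d2\,s_d\,(1-ts_d)^{d-1},
\]
if and only if
\[
t\ge t_d:=\frac{d+4}{d+2}\sqrt{\frac{d+1}{2(d+2)}}.
\]
\item For all $d$ and $k$,
\[
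\frac{M_{d,k}(t)}{\kappa_{k-1}}\ge\min\left\{\frac1{\sqrt{2\pi e}},\ \frac{(\sqrt2-t)_+}{e}\right\},
\]
and the left side converges to the right side as $\min(k,d-k)\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The cube has empty sections for $t>\sqrt3$, so the range of $t$ cannot be enlarged. The constant of \cite{JMN26} is $\inf_dM_{d,1}(t)$. For example, at $t=\sqrt3$ it is $0.061\ldots$, while $M_{2,1}(\sqrt3)=0.119\ldots$. The central value $M_{d,k}(0)=\kappa_k$ is classical, see \eqref{eq:ball} below. Since $\kappa_k/\kappa_{k-1}\to(2\pi e)^{-1/2}$, part (c) shows that $M_{d,k}(t)/M_{d,k}(0)$ is bounded away from zero, uniformly in $d$ and $k$, if and only if $t<\sqrt2$.
\end{remark}

Let $E_0$ be the linear subspace parallel to $E$. On $E_0^\perp\cong\R^k$ consider
\[
f(p)=L_K^k\vol_n\big(K\cap(E_0+L_Kp)\big).
\]
By the Brunn--Minkowski inequality $f^{1/n}$ is concave on its support. The inequality in (a) therefore follows from a statement about densities.

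\begin{theorem}\label{thm:density}
Let $k,n\ge1$ be integers. Let $f$ be an even upper semicontinuous probability density on $\R^k$ with identity covariance, such that $f^{1/n}$ is concave on its convex support. Then $f(p)\ge M_{n+k,k}(|p|)$ whenever $|p|\le\sqrt3$.
\end{theorem}

The proofs in \cite{MTW26,JMN26} rest on one-dimensional localization. Here a supporting hyperplane replaces $f$ by a convex body inside $W$. We then split this body along rays in a plane, obtaining bodies described by one concave function of one variable. The main step is an inequality for log-concave functions in the plane, Proposition \ref{prop:planar}, which lets us reassemble the bounds for the rays without loss.

Section \ref{sec:sharp} shows that the bound is attained. Section \ref{sec:reduction} contains the reduction to one variable, and Section \ref{sec:planar} proves the planar inequality. Parts (a), (b) and (c) are completed in Sections \ref{sec:a}, \ref{sec:b} and \ref{sec:c}.

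\section{Equality cases}\label{sec:sharp}

Two classical facts will be used throughout. If $X$ has an even density which is supported in $[-s,s]$ and nonincreasing on $[0,s]$, then
\begin{equation}\label{eq:unif}
\E|X|\le s/2,\qquad\E X^2\le s^2/3.
\end{equation}
If $g$ is a probability density on $\R^j$, $j\ge1$, then
\begin{equation}\label{eq:ball}
\|g\|_\infty\left(\frac1j\int|y|^2g(y)\dd y\right)^{j/2}\ge\kappa_j.
\end{equation}
They follow by comparison with the uniform distribution on an interval and on a Euclidean ball, respectively; see \cite{H80,B88}.

Let $Q\in\mathcal F$. By its symmetries, the map $(x,y,z)\mapsto(Lx/\sigma_Q,Ly/\varrho_Q,cz)$ takes $Q$ to an isotropic body $K$ with $L_K=L$, for suitable $L,c>0$. The condition $\vol_d(K)=1$ reads $L^kc^n=\sigma_Q\varrho_Q^m/\vol_d(Q)$. By \eqref{eq:unif} we have $t\sigma_Q\le1$, and also $t\sigma_Q\le b$ if $Q=A_b$. Hence $Q\cap\{x=t\sigma_Q,\ y=0\}$ is a ball of radius $1-t\sigma_Q$, and
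\[
L_K^k\vol_n\big(K\cap\{x=tL_K,\ y=0\}\big)=\Phi_t(Q).
\]
For the isotropic image of $B_2^k\times B_2^n$, the function $f$ equals $\kappa_k$ on the ball of radius $\sqrt{k+2}\ge\sqrt3$. As $b\to0$, the body $A_b$ stretched by $1/b$ in the variable $x$ tends to $B_2^k\times B_2^n$. Thus $\sigma_{A_b}\to0$ and $\Phi_t(A_b)\to\kappa_k$. In particular $M_{d,k}(t)\le\kappa_k$. Since $\Phi_t$ is continuous along $\mathcal F$, the value $M_{d,k}(t)$ is attained as claimed in Theorem \ref{thm:main}(a).

We record the formulas for the members of $\mathcal F$. With
\[
I_{j,l}=\int_0^{\min(b,1)}x^j(1-x)^n(1-x^2/b^2)^{l/2}\dd x,
\]
the body $A_b$ has volume $2\omega_n\omega_mI_{0,m}$, and
\[
\sigma_{A_b}^2=\frac{I_{2,m}}{I_{0,m}},\qquad
\varrho_{A_b}^m=\left(\frac{I_{0,m+2}}{(m+2)I_{0,m}}\right)^{m/2}.
\]
On $W$ we shall write $s=1-|z|$. A \emph{profile} is a nonnegative concave function $\rho$ on an interval $J\subseteq[0,1]$ such that
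\[
Q[\rho]=\{(x,y,z):\ s\in J,\ |x|\le s,\ |y|\le\rho(s)\}
\]
has positive volume. All powers of $\rho$, including $\rho^0$, are taken to vanish outside $J$. Let $\nu$ be the measure $s(1-s)^{n-1}\dd s$ on $[0,1]$. For $Q=Q[\rho]$ we have
\begin{equation}\label{eq:profile}
\begin{gathered}
\vol_d(Q)=2n\omega_n\omega_m\int\rho^m\dd\nu,\\
3\sigma_Q^2=\E_Qs^2=\frac{\int s^2\rho^m\dd\nu}{\int\rho^m\dd\nu},\qquad
\varrho_Q^m=\left(\frac{\int\rho^{m+2}\dd\nu}{(m+2)\int\rho^m\dd\nu}\right)^{m/2}.
\end{gathered}
\end{equation}
In particular $\sigma_Q<1/\sqrt3$. The body $C_\lambda$ has the profile $1-\lambda+\lambda s$ on $[0,1]$.

\section{Reduction scheme}\label{sec:reduction}

Call $Q\subseteq W$ \emph{admissible} if it is a symmetric convex body invariant under orthogonal maps of the variable $z$. Its slices with $z$ fixed are symmetric convex subsets of $\{|x|\le s\}$. So \eqref{eq:unif} gives $3\sigma_Q^2\le\E_Qs^2<1$.

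\begin{lemma}\label{lem:tangent}
Suppose that $\Phi_t(Q)\ge M_{d,k}(t)$ for all admissible $Q$ and all $t\in[0,\sqrt3]$. Then Theorem \ref{thm:density} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:unif}, applied to the marginals of $f$, the support $P$ of $f$ contains $\sqrt3B_2^k$. Since $f$ is upper semicontinuous and $M_{d,k}$ is nonincreasing, it suffices to consider a point $p_0$ with $t=|p_0|<\sqrt3$. Take an affine majorant of $f^{1/n}$ on $P$ which agrees with it at $p_0$. In suitable orthonormal coordinates $p=(x,y)$ it has the form $\gamma(1-ax)$ with $\gamma>0$ and $a\ge0$. As $f$ is even, $f^{1/n}\le\gamma(1-a|x|)$ on $P$. In particular $a\le1/\sqrt3$, and
\[
f(p_0)\ge\gamma^n(1-at)^n.
\]
If $a=0$, then $f(p_0)=\|f\|_\infty\ge\kappa_k\ge M_{d,k}(t)$ by \eqref{eq:ball}. If $a>0$, the body
\[
Q=\{(x,y,z):\ (x/a,y)\in P,\ \gamma|z|\le f(x/a,y)^{1/n}\}
\]
is admissible, with $\sigma_Q=a$, $\varrho_Q=1$ and $\vol_d(Q)=\omega_na\gamma^{-n}$. Hence $f(p_0)\ge\Phi_t(Q)$.
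\end{proof}

Fix $t\in[0,\sqrt3]$ and write $M=M_{d,k}(t)$. We have $\log\Phi_t(Q)=F(Q)-\chi(\sigma_Q)$, where
\[
F(Q)=\log\frac{\omega_n\varrho_Q^m}{\vol_d(Q)},\qquad\chi(\sigma)=-\log\sigma-n\log(1-t\sigma).
\]
The function $\chi$ is convex on $(0,1/\sqrt3)$. Dilations of the variable $y$ preserve $W$, $F(Q)$ and $\sigma_Q$.

We use the bathtub principle in the following form. Let $Q_*=W\cap\{q\ge0\}$ for a function $q$ with $\E_{Q_*}q>0$. Every $Q\subseteq W$ satisfies $\int_Qq\le\int_{Q_*}q$, and therefore
\begin{equation}\label{eq:bath}
\E_Qq=\E_{Q_*}q\quad\Longrightarrow\quad\vol_d(Q)\le\vol_d(Q_*).
\end{equation}

\begin{lemma}\label{lem:small}
Let $Q\subseteq W$ be bounded and of positive volume, with $\sigma_Q<1/\sqrt3$. If $\sigma_Q\le\sigma_{A_\infty}$ or $\chi'(\sigma_Q)\le0$, then $\Phi_t(Q)\ge M$.
\end{lemma}

\begin{proof}
If $\sigma_Q\le\sigma_{A_\infty}$, choose $b$ with $\sigma_{A_b}=\sigma_Q$, and dilate $Q$ in $y$ so that $\varrho_Q=\varrho_{A_b}$. Then \eqref{eq:bath} with $q=1-x^2/b^2-|y|^2$ gives $\Phi_t(Q)\ge\Phi_t(A_b)$. The same argument with $q=1-|y|^2$ gives $F(Q)\ge F(A_\infty)$, whatever the value of $\sigma_Q$. If $\sigma_Q>\sigma_{A_\infty}$ and $\chi'(\sigma_Q)\le0$, then $\chi(\sigma_Q)\le\chi(\sigma_{A_\infty})$ by convexity, so $\Phi_t(Q)\ge\Phi_t(A_\infty)$.
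\end{proof}

For the remaining bodies we need the following inequality, proved in the next section.

\begin{proposition}\label{prop:planar}
Let $\varphi(x,s)$ be a bounded, compactly supported log-concave function on $\R^2$ which is even in $x$ and has positive integral. For $\xi\in[0,1]$ put
\[
Z(\xi)=\int_0^\infty s\,\varphi(\xi s,s)\dd s,\qquad T(\xi)=\int_0^\infty s^3\varphi(\xi s,s)\dd s.
\]
Then
\[
\int_0^1Z(\xi)\dd\xi\int_0^13\xi^2T(\xi)\dd\xi\le\left(\int_0^1\sqrt{Z(\xi)T(\xi)}\dd\xi\right)^2.
\]
\end{proposition}

\begin{lemma}\label{lem:rays}
If $\Phi_t(Q[\rho])\ge M$ for every profile $\rho$, then $\Phi_t(Q)\ge M$ for every admissible $Q$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:small} we may assume $\chi'(\sigma_Q)>0$. Fix a unit vector $\theta\in\R^n$. Let $\Omega$ be the set of those $(x,s)\in\R\times[0,1]$ for which the fibre $\{y:(x,y,(1-s)\theta)\in Q\}$ is nonempty. Write the volume of this fibre as $\omega_mr(x,s)^m$, with $r=1$ if $m=0$. The set $\Omega\subseteq\{|x|\le s\}$ is convex, and $r$ is concave on $\Omega$ by the Brunn--Minkowski inequality. Thus
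\[
\varphi=(1-s)^{n-1}r^m\one_\Omega
\]
is log-concave, and it is even in $x$ because $Q$ is admissible. Define $Z$ and $T$ as in Proposition \ref{prop:planar}.

Let $\xi$ be a random variable on $[0,1]$ with density $Z/\int Z$. When $Z(\xi)>0$, the function $s\mapsto r(\xi s,s)$ is a profile. Let $Q_\xi$ be the corresponding body. By \eqref{eq:profile} and the substitution $x=\xi s$, with $c=2n\omega_n\omega_m$,
\begin{align*}
\vol_d(Q_\xi)&=cZ(\xi),&\sigma_{Q_\xi}^2&=\frac{T(\xi)}{3Z(\xi)},\\
\vol_d(Q)&=c\int_0^1Z,&\sigma_Q^2&=\frac{\int_0^1\xi^2T}{\int_0^1Z}.
\end{align*}
Proposition \ref{prop:planar} says exactly that $\E\sigma_{Q_\xi}\ge\sigma_Q$. Hence
\[
\E\chi(\sigma_{Q_\xi})\ge\chi(\sigma_Q)+\chi'(\sigma_Q)(\E\sigma_{Q_\xi}-\sigma_Q)\ge\chi(\sigma_Q).
\]
Among sets of given volume a centred ball minimizes $\int|y|^2$. Applied to the fibres, this gives $\varrho_Q^2\ge\E\varrho_{Q_\xi}^2$, so $\log\varrho_Q\ge\E\log\varrho_{Q_\xi}$. Finally, the convexity of $v\log v$ gives $\E\log\vol_d(Q_\xi)\ge\log\vol_d(Q)$. Together these three inequalities yield
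\[
\log\Phi_t(Q)\ge\E\log\Phi_t(Q_\xi)\ge\log M.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:planar}}\label{sec:planar}

We first compare two rays, by the standard method of counting sign changes.

\begin{lemma}\label{lem:two}
Let $\phi$ be a positive integrable log-concave function on $(0,\infty)$ and let $0<\psi\le\phi$ be measurable. Put $\zeta=\int s\psi/\int s\phi$ and $\tau=\int s^3\psi/\int s^3\phi$. Then
\begin{equation}\label{eq:two}
\tau-\zeta\le\sqrt{6\zeta(1-\tau)}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\zeta<1$. Define $a>0$ by $\zeta=(1+a)e^{-a}$. Rescale the variable and the functions so that $\int_0^\infty s\phi=1$ and $\int_a^\infty s\phi=\zeta$. Since $\psi\le\phi$ and $\int s\psi=\zeta$, we have $\int s^3\psi\le\int_a^\infty s^3\phi$.

The function $h(s)=s(\phi(s)-e^{-s})$ has integral zero on both $(0,a)$ and $(a,\infty)$. Unless $h\equiv0$, the concave function $\log\phi(s)+s$ is positive on an interval and has at most two zeros. That interval must then contain $a$. So the signs of $h$ are $-,+$ on $(0,a)$ and $+,-$ on $(a,\infty)$. In either case $\int_0^as^2h\ge0\ge\int_a^\infty s^2h$, whence
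\[
\tau\le\frac{\int_a^\infty s^3\phi}{\int_0^\infty s^3\phi}\le\frac16\int_a^\infty s^3e^{-s}\dd s=e^{-a}\left(1+a+\frac{a^2}2+\frac{a^3}6\right).
\]
Consequently
\[
\tau-\zeta\le e^{-a}\,\frac{a^2}2\left(1+\frac a3\right),\qquad
6\zeta(1-\tau)\ge e^{-2a}\,\frac{a^4}4(1+a)\left(1+\frac a5\right).
\]
It remains to note that $(1+a/3)^2\le(1+a)(1+a/5)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:planar}]
Convolve $\varphi$ with a centred Gaussian density of covariance $\delta I$. As $\delta\to0$, the resulting functions $Z$ and $T$ converge in $L^1[0,1]$ to the original ones. So it suffices to treat the convolution, which is positive, continuous, log-concave, even in $x$ and rapidly decreasing. We then have:
\begin{enumerate}[(i)]
\item $Z$ and $T$ are positive, continuous and nonincreasing;
\item $T^{-1/4}$ is convex;
\item for $\xi<\xi'$, the ratios $\zeta=Z(\xi')/Z(\xi)$ and $\tau=T(\xi')/T(\xi)$ satisfy \eqref{eq:two}.
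\end{enumerate}
Here (i) and (iii) hold because $\varphi$ is nonincreasing in $|x|$. Property (ii) is the case $p=4$ of Ball's theorem \cite{B88}: if $\varphi$ is integrable and log-concave, $\varphi(0)>0$ and $p\ge1$, then $v\mapsto(\int_0^\infty s^{p-1}\varphi(sv)\dd s)^{-1/p}$ is convex. For this form, which does not assume evenness, see \cite[Section 2.5]{BGVV14}.

From now on we use only (i)--(iii). They are preserved if we multiply $Z$ and $T$ by positive constants, or restrict both to a subinterval and rescale it to $[0,1]$. For $0\le u<v\le1$ let
\[
\mathcal R(u,v)=\frac{(v-u)^2\left(\int_u^v\sqrt{ZT}\right)^2}{\int_u^vZ\cdot\int_u^v3(\xi-u)^2T(\xi)\dd\xi}.
\]
This function extends continuously to $u=v$ with value $1$. Suppose that its minimum is less than $1$. After restricting and rescaling, we may assume that the minimum is attained at $(0,1)$ and that
\[
\int_0^1Z=\int_0^13\xi^2T=1,\qquad I:=\int_0^1\sqrt{ZT}<1.
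\]
Write $Z_0,Z_1,T_0,T_1$ for the values at the endpoints. Then $Z_1\le1\le Z_0$ and $T_1\le1\le T_0$. At $(0,1)$ we have $\partial_v\log\mathcal R\le0\le\partial_u\log\mathcal R$, that is,
\[
2+\frac2I\sqrt{Z_1T_1}-Z_1-3T_1\le0\le-2-\frac2I\sqrt{Z_0T_0}+Z_0+6\int_0^1\xi T.
\]
Since $I<1$, this gives
\begin{align}
(\sqrt{T_1}-\sqrt{Z_1})^2&>2(1-T_1),\label{eq:right}\\
(\sqrt{Z_0}-\sqrt{T_0})^2&>\Gamma:=T_0+2-6\int_0^1\xi T.\label{eq:left}
\end{align}
We show that these inequalities contradict (iii).

\emph{Step 1: the signs.} If $Z_1\ge T_1$, the left side of \eqref{eq:right} is at most $(1-\sqrt{T_1})^2\le1-T_1$. Hence $Z_1<T_1$. Next, every nonincreasing $g\ge0$ on $[0,1]$ satisfies
\begin{equation}\label{eq:lyap}
\int_0^12\xi g\le g(0)^{1/3}\left(\int_0^13\xi^2g\right)^{2/3}.
\end{equation}
Indeed, this is $\E H^2\le(\E H^3)^{2/3}$ for a random variable $H\in[0,1]$ with tail function $g/g(0)$. By \eqref{eq:lyap} with $g=T$ and the AM--GM inequality,
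\[
\Gamma\ge T_0+2-3T_0^{1/3}\ge(\sqrt{T_0}-1)^2.
\]
So \eqref{eq:left} excludes $1\le Z_0\le T_0$, and $Z_0>T_0$. Put
\[
\alpha=\sqrt{\Gamma/T_0},\qquad\beta=\sqrt{2(1-T_1)/T_1},\qquad\zeta=Z_1/Z_0,\qquad\tau=T_1/T_0.
\]
Now \eqref{eq:right} and \eqref{eq:left} read $\sqrt{Z_1/T_1}<1-\beta$ and $\sqrt{Z_0/T_0}>1+\alpha$. Thus $\beta<1$ and
\begin{equation}\label{eq:ratio}
\sqrt{\frac\tau\zeta}>\frac{1+\alpha}{1-\beta}.
\end{equation}

\emph{Step 2: bounds on $\alpha$ and $\beta$.} Let $\e=1-\tau$. By (ii),
\[
1\ge\int_0^13\xi^2\left((1-\xi)T_0^{-1/4}+\xi T_1^{-1/4}\right)^{-4}\dd\xi=T_0^{1/4}T_1^{3/4}.
\]
Therefore
\begin{equation}\label{eq:tau}
\tau\ge T_1^4=(1+\beta^2/2)^{-4}\ge e^{-2\beta^2}\ge(1-\beta^2)^2,
\end{equation}
and in particular $\beta\ge\sqrt{\e/2}$. Choose $\eta\in[0,1]$ with $1-T_1=\eta^3(T_0-T_1)$. By \eqref{eq:lyap} with $g=T-T_1$ we get $\Gamma\ge(T_0-T_1)(1-3\eta^2+2\eta^3)$. Hence
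\[
\alpha\ge(1-\eta)\sqrt{1+2\eta}\,\sqrt\e,\qquad\beta\ge\sqrt{2\eta^3}\,\sqrt\e.
\]
The first bound decreases in $\eta$. So if $\eta\le\frac58$, then $\alpha\ge\frac9{16}\sqrt\e$, while $\beta\ge\sqrt{\e/2}\ge\frac{11}{16}\sqrt\e$. If $\eta\ge\frac58$, then $\alpha\ge\frac32(1-\eta)\sqrt\e$, and the tangent to $\sqrt{2\eta^3}$ at $\frac12$ gives $\beta\ge(\frac32\eta-\frac14)\sqrt\e$. In both cases $\alpha+\beta\ge\frac54\sqrt\e$. As also $2\beta\ge\frac54\sqrt\e$, the number $\alpha'=\min(\alpha,\beta)$ satisfies $\alpha'+\beta\ge\frac54\sqrt\e$.

\emph{Step 3: the contradiction.} By \eqref{eq:ratio} and \eqref{eq:tau},
\begin{align*}
\frac{\tau-\zeta}{\sqrt{\tau\zeta}}&>\frac{1+\alpha'}{1-\beta}-\frac{1-\beta}{1+\alpha'}=(\alpha'+\beta)\left(\frac1{1-\beta}+\frac1{1+\alpha'}\right)\\
&\ge\frac54\sqrt\e\cdot\frac2{1-\beta^2}\ge\frac52\sqrt{\frac\e\tau}.
\end{align*}
By (iii) the left side is at most $\sqrt{6\e/\tau}$. This is impossible, since $\sqrt6<\frac52$. Hence $\mathcal R\ge1$, and the inequality $\mathcal R(0,1)\ge1$ for the original functions is the assertion.
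\end{proof}

\section{Proof of Theorem \ref{thm:main}(\emph{a})}\label{sec:a}

For $c\in[0,1)$ let $D_c=W\cap\{s^2-c^2-|y|^2\ge0\}$. This body has the profile $\sqrt{s^2-c^2}$ on $[c,1]$, and $D_0=C_1$. We first show that these bodies do no better than $C_1$.

\begin{lemma}\label{lem:hyper}
For $t\in[0,\sqrt3]$ the function $c\mapsto\Phi_t(D_c)$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $N_j=\int_c^1(s^2-c^2)^{j/2}\dd\nu$ and $v=\sqrt3\,\sigma_{D_c}$. These functions of $c$ are continuous on $[0,1)$ and smooth on $(0,1)$. By \eqref{eq:profile},
\[
v^2=\E_{D_c}s^2,\qquad\frac{N_{m+2}}{N_m}=v^2-c^2,\qquad N_{m+2}'=-(m+2)cN_m.
\]
For $c_1<c_2$, the density of $s$ on $D_{c_2}$ divided by its density on $D_{c_1}$ is nondecreasing in $s$. Hence $v'\ge0$. Up to an additive constant,
\[
F(D_c)=\frac{m+2}2\log(v^2-c^2)-\log N_{m+2},
\]
and the derivative of this expression is $(m+2)vv'/(v^2-c^2)$. Using $t\le\sqrt3$, we obtain
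\[
\frac{\mathrm d}{\mathrm dc}\log\Phi_t(D_c)\ge v'\left(\frac{(m+2)v}{v^2-c^2}+\frac1v-\frac n{1-v}\right)=\frac{v'\,\psi(v)}{(1-v)(v^2-c^2)},
\]
where
\[
\psi(s)=(m+3)s-\frac{c^2}s-(m+n+3)s^2+(n+1)c^2.
\]
Now
\[
\frac{\mathrm d}{\mathrm ds}\left[s(1-s)^n(s^2-c^2)^{(m+2)/2}\right]=\psi(s)\,s(1-s)^{n-1}(s^2-c^2)^{m/2},
\]
and integration over $[c,1]$ gives $\E_{D_c}\psi(s)=0$. Since $\psi$ is a concave function of $s^2$, Jensen's inequality yields $\psi(v)\ge0$.
\end{proof}

\begin{proposition}\label{prop:profile}
Every profile $\rho$ satisfies $\Phi_t(Q[\rho])\ge M$.
\end{proposition}

\begin{proof}
Let $Q=Q[\rho]$. If $\sigma_Q\le\sigma_{C_0}$, we apply Lemma \ref{lem:small}.

Suppose that $\sigma_Q\ge\sigma_{C_1}$. Since $\sigma_{D_c}\to1/\sqrt3$ as $c\to1$, there is $c$ with $\sigma_{D_c}=\sigma_Q$. Then $\E_Qs^2=\E_{D_c}s^2$ by \eqref{eq:profile}. Dilate $Q$ in $y$ so that $\varrho_Q=\varrho_{D_c}$, and use \eqref{eq:bath} with $q=s^2-c^2-|y|^2$. Together with Lemma \ref{lem:hyper}, this gives $\Phi_t(Q)\ge\Phi_t(D_c)\ge\Phi_t(C_1)$.

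There remains the case $\sigma_{C_0}<\sigma_Q<\sigma_{C_1}$. Here $m\ge1$, since $C_0=C_1$ when $m=0$. Choose $\lambda$ with $\sigma_{C_\lambda}=\sigma_Q$ and put $\ell(s)=1-\lambda+\lambda s$. After multiplying $\rho$ by a constant, the function $g=\rho^m-\ell^m$ satisfies
\[
\int g\dd\nu=\int s^2g\dd\nu=0.
\]
If $g=0$ almost everywhere, there is nothing to prove. Otherwise, by the concavity of $\rho$, the set $\{g>0\}$ is an interval with endpoints $0\le s_1<s_2$. Then
\[
0\le\int(s-s_1)(s_2-s)g\dd\nu=(s_1+s_2)\int sg\dd\nu.
\]
The convexity of $v\mapsto v^{(m+2)/m}$ now gives
\[
\int(\rho^{m+2}-\ell^{m+2})\dd\nu\ge\frac{m+2}m\int\ell^2g\dd\nu=\frac{m+2}m\,2\lambda(1-\lambda)\int sg\dd\nu\ge0.
\]
By \eqref{eq:profile}, $\Phi_t(Q)\ge\Phi_t(C_\lambda)$.
\end{proof}

Proposition \ref{prop:profile} and Lemmas \ref{lem:rays} and \ref{lem:tangent} prove Theorem \ref{thm:density}. With Section \ref{sec:sharp}, this proves Theorem \ref{thm:main}(a).

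\section{Proof of Theorem \ref{thm:main}(\emph{b})}\label{sec:b}

Let $k=1$, so that $n=d-1$. The family $\mathcal F$ consists of the truncated double cones $A_b=W\cap\{|x|\le b\}$ with $0<b\le1$. As in \cite{JMN26}, we study the derivative with respect to the truncation point. Put
\[
V=\int_0^b(1-x)^n\dd x,\qquad\sigma^2=\frac1V\int_0^bx^2(1-x)^n\dd x,\qquad R=\frac{b^2}{\sigma^2}.
\]
Then $\Phi_t(A_b)=\sigma(1-t\sigma)^n/(2V)$, and $R\ge3$ by \eqref{eq:unif}. At $b=1$ we have $V=1/d$ and $\sigma=s_d$, which gives the value in the theorem. From $\sigma'/\sigma=(R-1)V'/(2V)$ we get
\[
\frac{\mathrm d}{\mathrm db}\log\Phi_t(A_b)=\frac{V'\,\Delta_t(b)}{2V(1-t\sigma)},\qquad\Delta_t=R-3-t\sigma(dR-d-2).
\]
Note that $\Delta_t$ is strictly decreasing in $t$. Set
\[
\e=\frac2{d+2}\le\frac12,\qquad u=\frac\sigma{s_d},\qquad p=3-(1+\e)u,\qquad q=1-(1-\e^2)u.
\]
Then $s_d^2=\e^2/(2-\e)$ and $\Delta_{t_d}=qR-p$. It follows that $\Delta_{t_d}(1)=0$. Hence for $t<t_d$ the function $\Phi_t(A_b)$ is strictly increasing near $b=1$, and $W$ is not a minimizer. For the converse it suffices to show that $\Delta_{t_d}<0$ on $(0,1)$.

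As $b\to0$ we have $R=3+\frac34nb+O(b^2)$, so
\[
\Delta_{t_d}=nb\left(\frac34-\frac{2t_d}{\sqrt3}\right)+O(b^2).
\]
This is negative for small $b$, because $t_d^2=\frac14(1+\e)^2(2-\e)>\frac12>\frac{27}{64}$. At a first zero the derivative of $\Delta_{t_d}$ would be nonnegative. It is thus enough to prove that this derivative is negative at every zero $b\in(0,1)$.

Fix such a zero. Then $0<u<1$, $R=p/q$ and $b^2=s_d^2u^2p/q$. Put $w=n\e u/2=(1-\frac32\e)u$ and $\theta=b\sigma'/\sigma$. Since $p-3q=2(1+\e)w$,
\begin{equation}\label{eq:deriv}
b\,\frac{\mathrm d}{\mathrm db}\log\frac{qR}p=2-2\theta\left(1+\frac{(1+\e)w}{pq}\right).
\end{equation}
The identity
\[
\int_0^bx^2(1-x)^n\dd x=s_d^2\left(V-b\Big(1+\frac{d+1}2b\Big)(1-b)^d\right),
\]
which is checked by differentiation, expresses $V'/V$ in terms of $u$ and $b$. It gives
\[
\theta=\frac{(1-u^2)(R-1)}{(1-b)(2+(d+1)b)}\ge\frac{(1-u^2)(R-1)}{(1-b^2)(2+nb)}.
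\]
Substituting the values of $R$ and $b^2$, we find
\[
\frac{(1-u^2)(R-1)}2-(1+w)(1-b^2)=\frac{\e w}q(1-u)(1-\e u)\left(1-\frac{1+\e}{2-\e}u\right)\ge0.
\]
Therefore
\[
\theta\ge\frac{1+w}{1+nb/2},\qquad\text{where}\quad\frac{nb}2=w\sqrt{\frac p{(2-\e)q}}.
\]
So \eqref{eq:deriv} is negative provided that
\begin{equation}\label{eq:last}
\left(1+\frac{1+\e}{pq}\right)^2\ge\frac p{(2-\e)q}.
\end{equation}
We have $p\le2+q$ and $q(2+q)\le3$, and hence
\[
1+\frac{1+\e}{pq}\ge\left(1+\frac\e4\right)\left(1+\frac1{q(2+q)}\right)=\left(1+\frac\e4\right)\frac{(1+q)^2}{q(2+q)}.
\]
The AM--GM inequality for $3q,\,2+q,\,2+q,\,2+q$ gives $(1+q)^4\ge\frac{16}{27}q(2+q)^3$. Thus the left side of \eqref{eq:last} is at least $\frac{16}{27}(1+\frac\e2)\frac pq$. Finally $(1+\frac\e2)(2-\e)\ge\frac{15}8>\frac{27}{16}$, which proves \eqref{eq:last}.

\section{Proof of Theorem \ref{thm:main}(\emph{c})}\label{sec:c}

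For the lower bound we may assume $t<\sqrt2$. By part (a) it suffices to bound $f(p_0)$, where $f$ is as in Theorem \ref{thm:density} and $|p_0|=t$. The argument of Lemma \ref{lem:tangent}, applied to the concave function $\log f$, gives coordinates $(x,y)$ and constants $C>0$, $a\ge0$ with
\[
f(x,y)\le Ce^{-a|x|},\qquad f(p_0)\ge Ce^{-at}.
\]
Let $(X,Y,S)$ have density $Ce^{-s}\one_{\{Ce^{-s}\le f(x,y)\}}$, so that $(X,Y)$ has density $f$. Put
\[
U=S-a|X|\ge0,\qquad u=\E U,\qquad\mu=\E|X|.
\]
Given $S$, the pair $(X,Y)$ is uniform on a symmetric convex subset of $\{a|x|\le S\}$. So \eqref{eq:unif} gives $\E S\ge2a\mu$, that is, $u\ge a\mu$. Also $\mu\ge1/\sqrt2$, by the classical inequality $\E X^2\le2(\E|X|)^2$ for symmetric log-concave random variables.

The density of $(X,S)$ is $Ce^{-s}V(x,s)$, where $V$ is the volume of the set on which $Y$ is conditionally uniform, and $V=1$ if $m=0$. By \eqref{eq:ball}, Jensen's inequality and $\E|Y|^2=m$, we have $\E\log V(X,S)\le-\log\kappa_m$. Let $h$ denote differential entropy. It is subadditive, and the exponential law maximizes it among nonnegative variables with given mean. Hence
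\[
-\log C+a\mu+u+\log\kappa_m\le h(X,S)=h(X,U)\le h(X)+1+\log u,
\]
and so
\begin{equation}\label{eq:entropy}
\log\frac{f(p_0)}{\kappa_m}\ge-h(X)+a(\mu-t)+u-1-\log u.
\end{equation}
We use the Gaussian and Laplace entropy bounds $h(X)\le\frac12\log(2\pi e)$ and $h(X)\le\log(2e\mu)$. If $t\le\mu$, then \eqref{eq:entropy} gives $f(p_0)/\kappa_m\ge(2\pi e)^{-1/2}$. If $t>\mu$, then $a(\mu-t)\ge u(1-t/\mu)$. Since $2-t/\mu>0$, minimizing \eqref{eq:entropy} over $u$ then gives
\[
\frac{f(p_0)}{\kappa_m}\ge\left(2-\frac t\mu\right)e^{-h(X)}\ge\frac{2\mu-t}{2e\mu^2}\ge\frac{\sqrt2-t}e.
\]
The last step holds because $(2\mu-t)/\mu^2$ increases in $\mu$ on $[1/\sqrt2,t]$. This proves the lower bound.

Now let $m,n\to\infty$. By Stirling's formula,
\[
\frac{M_{d,k}(t)}{\kappa_m}\le\frac{\kappa_{m+1}}{\kappa_m}\longrightarrow\frac1{\sqrt{2\pi e}}.
\]
This settles the case $t\le1/\sqrt2$, in which $(\sqrt2-t)/e>(2\pi e)^{-1/2}$. For larger $t$, fix $L\ge1$ and let $\gamma=1-1/L$. The profile $\rho(s)=1+\gamma ns/m$ on $[0,1]$ is proportional to that of some $C_\lambda$. For $Q=Q[\rho]$, formulas \eqref{eq:profile} give
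\[
\frac{M_{d,k}(t)}{\kappa_m}\le\frac{\Phi_t(Q)}{\kappa_m}=\frac{n\sigma_Q\,(1-t\sigma_Q)^n\,\big(\E_Q\rho(s)^2\big)^{m/2}}{2n^2\int\rho^m\dd\nu}.
\]
In the variable $v=ns$, the measure $n^2\rho^m\dd\nu$ has density
\[
v\,(1-v/n)^{n-1}(1+\gamma v/m)^m\,\one_{[0,n]}(v).
\]
This tends to $ve^{-v/L}$ and is at most $ve^{-v/(2L)}$ once $n\ge2L$. By dominated convergence,
\[
n^2\int\rho^m\dd\nu\to L^2,\qquad n\sigma_Q\to\sqrt2L,\qquad\big(\E_Q\rho(s)^2\big)^{m/2}\to e^{2\gamma L}=e^{2L-2}.
\]
Hence
\[
\limsup\frac{M_{d,k}(t)}{\kappa_m}\le\frac1{\sqrt2L}\,e^{(2-\sqrt2t)L-2}.
\]
For $1/\sqrt2\le t<\sqrt2$, the choice $L=1/(2-\sqrt2t)$ makes the right side equal to $(\sqrt2-t)/e$. For $t\ge\sqrt2$, the right side tends to $0$ as $L\to\infty$. This completes the proof.

\begin{thebibliography}{9}

\bibitem{B88} Ball, K., Logarithmically concave functions and sections of convex sets in $\R^n$, Studia Math. 88 (1988), no. 1, 69--84.

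\bibitem{BGVV14} Brazitikos, S., Giannopoulos, A., Valettas, P., Vritsiou, B.-H., Geometry of isotropic convex bodies, Mathematical Surveys and Monographs 196, American Mathematical Society, Providence, RI, 2014.

\bibitem{F99} Fradelizi, M., Hyperplane sections of convex bodies in isotropic position, Beitr\"age Algebra Geom. 40 (1999), no. 1, 163--183.

\bibitem{H80} Hensley, D., Slicing convex bodies---bounds for slice area in terms of the body's covariance, Proc. Amer. Math. Soc. 79 (1980), no. 4, 619--625.

\bibitem{JMN26} Jakimiuk, J., Murawski, D., Nayar, P., Lower bounds on non-central sections of isotropic convex bodies, preprint (2026), arXiv:2606.26318.

\bibitem{KR20} K\"onig, H., Rudelson, M., On the volume of non-central sections of a cube, Adv. Math. 360 (2020), 106929.

\bibitem{MTW26} Melbourne, J., Tkocz, T., Wyczesany, K., A R\'enyi entropy interpretation of anti-concentration and noncentral sections of convex bodies, Commun. Contemp. Math. 28 (2026), no. 1, Paper No. 2550033.

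\bibitem{NT23} Nayar, P., Tkocz, T., Extremal sections and projections of certain convex bodies: a survey, Harmonic analysis and convexity, 343--390, Adv. Anal. Geom. 9, De Gruyter, Berlin, 2023.

\end{thebibliography}
\end{document}
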